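# Approximate Inference in Diffuse Mixtures of All Trees at Any Bounded Strength of Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixture of all trees (MoAT) averages tree-shaped graphical models over every spanning tree. Its likelihood is a ratio of determinants, but its marginal probabilities have lacked multiplicative approximation guarantees. We give such guarantees for arbitrary evidence and finite alphabets. We assume that the ratios $P_{uv}/(P_uP_v)$ are positive and within a factor $\Lambda$ of one another, where $\Lambda$ can be any constant. First, one convex program approximates any marginal within a factor $\exp(7\Lambda^3\kappa)$, where $\kappa$ is the squared Frobenius norm of the random-walk matrix of the edge weights. It also yields exact conditional sampling in expected time $e^{O(\Lambda^3\kappa)}$ times a polynomial. For fixed $\Lambda>1$, the linear dependence of these exponents on $\kappa$ is optimal under standard complexity assumptions. Second, if the weighted degrees are comparable and the weights are sufficiently diffuse around each unobserved variable, Gibbs sampling mixes in polynomial time. Marginals then have a fully polynomial randomized approximation scheme. This covers complete graphs with comparable weights, as well as regular expanders and vertex-transitive graphs whose degree is large enough in terms of $\Lambda$.

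## 1 INTRODUCTION

A tree-shaped graphical model answers every marginal query exactly, but it represents only $n-1$ direct dependencies among $n$ variables. Meilă and Jaakkola (2000) observed that one can average over all spanning trees and still evaluate the likelihood by the matrix tree theorem. Selvam, Zhang and Van den Broeck (2023) developed this model as the *mixture of all trees* (MoAT) and obtained strong results in density estimation. They proved that MAP inference and a semiring generalization of marginal inference are NP-hard. They also proposed conditional samplers, whose convergence they supported by experiments on 16 variables. This leaves open the question that decides whether MoAT can serve as a tractable model: when can it be conditioned on arbitrary evidence in polynomial time?

General results on approximate inference do not settle this. For Ising models with interaction matrix $J$, the mean-field approximation has worst-case error of order $(n\|J\|_F)^{2/3}$ in the log-partition function, and it is a nonconvex problem (Jain et al., 2019). Tree-reweighted bounds are convex, but they use trees to bound one fixed Markov random field (Wainwright et al., 2005). Spectral criteria for fast Gibbs sampling require the interactions to lie below a fixed threshold (Eldan et al., 2022; Anari et al., 2024; Wang, 2026).

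We show that for MoAT, spreading the mixture over more trees compensates for any bounded strength of dependence. Let $\Lambda$ bound the largest ratio $P_{uv}/(P_uP_v)$ divided by the smallest, and let $\kappa$ be the squared Frobenius norm of the random-walk matrix of the weights. For example, $\kappa\le2$ for the uniform mixture of all $n^{n-2}$ trees, and $\kappa=n/d$ for a $d$-regular graph. We prove the following.

(i) For all weights and evidence, a convex program gives the log-probability of the evidence within $7\Lambda^3\kappa$. This bound does not otherwise depend on the number of variables, the number of observations or the alphabets. The program also defines an importance sampler whose weights are within a factor $e^{O(\Lambda^3\kappa)}$ of one another (Theorem 2).

(ii) If the weighted degrees are within a factor $\Gamma$ of one another and each unobserved variable is sufficiently diffuse (Definition 2), the Gibbs sampler has spectral gap at least $1/(2\Lambda^2\Gamma^2n)$ (Theorem 3). This gives a fully polynomial randomized approximation scheme (FPRAS), including for families with $\kappa=\Theta(n)$.

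(iii) For each fixed $\Lambda>1$, the error in (i) cannot be made $o(\kappa)$ in polynomial time unless P = NP, and large degree alone cannot replace diffuseness in (ii) (Theorem 1).

The reason behind (i) and (ii) is that every non-root vertex of a rooted tree has one parent. Averaging over that parent mixes *probabilities*, whereas a Markov random field adds *log-potentials*. The mean-field free energy is therefore a sum of relative entropies between linear functions of the beliefs, and it is convex at every strength of dependence.

Several ingredients come from earlier work. Alon (1990) and Kostochka (1995) compared tree counts with products of degrees, and von Luxburg et al. (2014) compared effective resistances with inverse degrees. Jaakkola and Jordan (1999) exploited log-concavity of conditional probabilities for variational inference in noisy-OR networks. Our spectral gap proof uses the Bochner method of Boudou et al. (2006). Wang (2026) applied that method to Ising models through a two-spin expansion, which is the closest precedent for Lemma 5; see also Chen and Liu (2026). Here the energy is a log-determinant whose Hessian need not be small, and the main work is to show that the two-site terms complete a square.

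Section 2 defines the parameters, and Section 3 proves the lower bound. Sections 4 and 5 analyze the convex program and the Gibbs sampler. The longer proofs of lemmas are in the appendix.

## 2 DIFFUSE MIXTURES OF ALL TREES

### 2.1 The Model and Its Posteriors

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let each variable $X_v$ take at most $q$ values. *Conductances* are symmetric nonnegative numbers $c_{uv}$ with $c_{vv}=0$ and connected support. Write
$$\tau(c)=\sum_{T}\prod_{uv\in T}c_{uv},\qquad d_v(c)=\sum_u c_{vu},$$
where $T$ ranges over spanning trees. A MoAT consists of conductances $w$ and consistent univariate and pairwise marginals $P_v$ and $P_{uv}$. Its distribution is
$$\Pr(x)=\frac{\prod_vP_v(x_v)}{\tau(w)}\sum_T\prod_{uv\in T}w_{uv}\frac{P_{uv}(x_u,x_v)}{P_u(x_u)P_v(x_v)}.$$
In algorithmic statements, all parameters are rational.

**Definition 1.** A MoAT has *contrast at most $\Lambda$* if, for some $\lambda>0$, all ratios $P_{uv}(a,b)/(P_u(a)P_v(b))$ with $w_{uv}>0$ lie in $[\lambda,\lambda\Lambda]$.

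For instance, if every entry of every pairwise table is at least $\beta$, the contrast is at most $\beta^{-2}$.

Put $K_{uv}=P_{uv}/(\lambda P_uP_v)\in[1,\Lambda]$, with $K_{uv}=1$ when $w_{uv}=0$. An assignment $x$ defines conductances
$$c_{uv}(x)=w_{uv}K_{uv}(x_u,x_v).$$
We abbreviate $\tau(x)=\tau(c(x))$, $d_v(x)=d_v(c(x))$ and $d_v=d_v(w)$.

Given evidence $\mathbf e$, restrict the alphabet of each observed variable to its observed value. Let $H$ be the set of unobserved variables. On the restricted product space, define
$$\omega(x)=\frac{\tau(x)}{\tau(w)}\prod_vP_v(x_v),\qquad Z=\sum_x\omega(x),\qquad \mu=\omega/Z.$$
Then $\Pr(\mathbf e)=\lambda^{n-1}Z$, and $\mu$ is the posterior.

Our upper bounds use only that the $P_v$ are positive and that $K_{uv}(a,b)=K_{vu}(b,a)\in[1,\Lambda]$. They therefore also cover soft evidence.

### 2.2 Measuring the Spread of the Mixture

For conductances $c$, let $L$ be the Laplacian and $L^+$ its pseudoinverse. Let $p_{uv}=c_{uv}/d_u(c)$ be the random-walk matrix, with rows $p_u$. On vectors with sum zero, put $\langle y,y'\rangle_c=y^\top L^+y'$, and define
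$$R_{uv}(c)=\|\mathbf 1_u-\mathbf 1_v\|_c^2,\qquad \rho_{uv}(c)=\|p_u-p_v\|_c^2.$$
By Kirchhoff's formula, a tree drawn with probability proportional to $\prod_{e\in T}c_e$ contains $uv$ with probability $c_{uv}R_{uv}(c)$.

**Lemma 1.** For $u\ne v$,
$$R_{uv}(c)=\frac1{d_u(c)}+\frac1{d_v(c)}-\frac{2c_{uv}}{d_u(c)d_v(c)}+\rho_{uv}(c).$$
Moreover, $\sum_{\{u,v\}}c_{uv}\rho_{uv}(c)=\operatorname{tr}(p^2)-1$.

*Proof.* Since $\mathbf 1_t-p_t=L\mathbf 1_t/d_t(c)$, every $y$ with sum zero satisfies
$$\langle \mathbf 1_t-p_t,\,y\rangle_c=y(t)/d_t(c).\tag{1}$$
Write $p_u-p_v=(\mathbf 1_u-\mathbf 1_v)-(\mathbf 1_u-p_u)+(\mathbf 1_v-p_v)$ and expand its squared norm using (1). This gives the first identity. For the second, multiply by $c_{uv}$ and sum, using that a tree has $n-1$ edges. ∎

**Definition 2.** Let $W_{uv}=w_{uv}/d_u$, and set
$$\kappa=\sum_{u,v}W_{uv}^2,\qquad \sigma_v=\sum_uw_{uv}\rho_{uv}(w).$$
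The weights are *$\Gamma$-balanced* if $d_u\le\Gamma d_v$ for all $u,v$. A vertex $v$ is *$\varepsilon$-diffuse* if $\max_uW_{vu}\le\varepsilon$ and $\sigma_v\le\varepsilon$.

These quantities depend only on $w$ and can be computed in polynomial time. Lemma 1 gives $\kappa\ge1$ and $\sum_v\sigma_v\le2\kappa$. On an unweighted $d$-regular graph it gives
$$\sigma_v=\mathbb E[\deg_Tv]-2+2/d.$$
On such graphs, diffuseness says that $v$ has many neighbors and that its expected tree degree is not much above the average.

Every vertex is $\varepsilon$-diffuse in each of the following families.

- **(a) All weights $w_{uv}$, $u\neq v$, lie in $[1,B]$.** Here $\Gamma=B$, $\kappa\le2B$ and $\varepsilon=2B^2/n$. Indeed, $W_{uv}\le B/(n-1)$ and $L\succeq nI$ on vectors with sum zero, so $\rho_{uv}\le 2B/(n(n-1))$.
- **(b) Connected unweighted vertex-transitive graphs of degree $d$.** Here $\Gamma=1$ and $\varepsilon=2/d$, because the $\sigma_v$ are equal and their sum is at most $2n/d$.
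- **(c) Unweighted $d$-regular graphs whose random walk has spectral gap $\gamma>0$.** Here $\Gamma=1$ and $\varepsilon=2/(\gamma d)$, because $\rho_{uv}\le\|W_u-W_v\|_2^2/(\gamma d)\le2/(\gamma d^2)$.

## 3 ON THE HARDNESS OF APPROXIMATING MARGINALS

We first determine what an algorithm parameterized by $\kappa$ can hope to achieve.

We use the following known fact. There are constants $\Delta_0$ and $\gamma_0>0$ such that approximating the maximum cut within $\gamma_0N$ is NP-hard on $N$-vertex graphs of maximum degree at most $\Delta_0$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). The graphs may be taken connected, since joining two components by an edge increases the maximum cut by exactly one. The reduction from sparse gap 3-SAT has linear size. Hence this problem has no randomized $2^{o(N)}$-time algorithm under the randomized gap exponential time hypothesis (Gap-ETH; Dinur, 2016).

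**Theorem 1.** For every $\Lambda>1$ there are $\gamma>0$ and $\Delta$ with the following property. Consider binary MoATs of contrast at most $\Lambda$ on unweighted graphs with all degrees in $[d,d+\Delta]$.

1. Approximating $\Pr(\mathbf e)$ within a factor $e^{\gamma\kappa}$ is NP-hard.
2. Under randomized Gap-ETH, no algorithm approximates $\Pr(\mathbf e)$ within a factor $2$ in time $2^{o(\kappa)}\mathrm{poly}(n)$.

Both statements hold for each fixed $d$, and also under the restriction $d\ge n^{1-\alpha}$ for each fixed $\alpha>0$.

*Proof.* Choose a rational $r\in(0,1)$ with $(1+r)/(1-r)\le\Lambda$, and put $\beta=1-r^2$. Given a Max-Cut instance $G$, build a MoAT as follows.

- Replace each edge by $2M$ paths of length two, with unit weights.
- Give each variable the uniform law on $\{\pm1\}$, and put $P_{uv}(a,b)=(1+rab)/4$.
- For each original edge, observe $M$ midpoints as $+1$ and the other $M$ as $-1$.

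Eliminating a degree-two vertex with conductances $c,c'$ extracts a factor $c+c'$ from $\tau$ and leaves an edge of conductance $cc'/(c+c')$. Apply this to the conductances $1+rx_ux_v$, for an assignment $z$ to the vertices of $G$. A pair of oppositely observed midpoints contributes:

- factor $4$ and total conductance $\beta$, if its edge is cut by $z$;
- factor $4\beta$ and total conductance $1$, otherwise.

What remains is $G$ with conductances in $[\beta M,M]$. Thus, for a number $A$ computable in polynomial time,
$$\Pr(\mathbf e)=A\sum_z\beta^{M\cdot\mathrm{uncut}(z)}\vartheta(z),\qquad \beta^N\le\vartheta(z)\le1.$$
It follows that
$$\Big|\log\frac{\Pr(\mathbf e)}A+M\log(1/\beta)\min_z\mathrm{uncut}(z)\Big|\le N\log(2/\beta).$$
For a large enough constant $M$, an estimate of $\log\Pr(\mathbf e)$ within $N$ therefore determines the maximum cut within $\gamma_0N$.

The graph has $N'\le(1+M\Delta_0)N$ vertices. At each one, attach a new clique on $d+1$ vertices that shares only that vertex. Give its edges the table $P_{uv}=1/4$, and leave its new vertices unobserved. Tree sums factor over blocks, so $\Pr(\mathbf e)$ is unchanged.

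All degrees now lie in $[d,d+2M\Delta_0]$. Also $n=N'(d+1)$, so $\kappa\le n/d\le2N'=O(N)$. Both claims follow, with $d$ either constant or a large fixed power of $N$. ∎

These instances are $(1+\Delta/d)$-balanced and satisfy $W_{uv}\le1/d$. So the condition on $\sigma_v$ cannot be omitted from Theorem 3 below unless NP = RP.

## 4 EFFICIENT INFERENCE BY CONVEX PROGRAMMING

### 4.1 MoAT as a Random-Parent Model

Let $m=(m_v)_{v\in V}$ consist of one distribution on each restricted alphabet. Define
$$\ell_v(a;m)=\sum_uW_{vu}\sum_bK_{vu}(a,b)\,m_u(b)\in[1,\Lambda],$$
$$F(m)=\sum_v\sum_am_v(a)\log\frac{P_v(a)\,\ell_v(a;m)}{m_v(a)}.$$
The function $s\log(s/t)$ is jointly convex, and $\ell_v$ is linear in $m$. Hence **$F$ is concave**.

Put $\kappa_v=\sum_uW_{vu}^2$ and $\kappa'_v=\sum_uW_{uv}^2$. Number the variables so that $\kappa_1\ge\dots\ge\kappa_n$. Let $F^*=\max F$, and let $F^*(x_1,\dots,x_v)$ be the maximum subject to $m_u=\delta_{x_u}$ for all $u\le v$. These values define an autoregressive distribution $Q$ by
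$$Q(a\mid x_{<v})=\frac{\exp F^*(x_{<v},a)}{\sum_b\exp F^*(x_{<v},b)}.$$

**Theorem 2.** For every MoAT of contrast at most $\Lambda$, all evidence $\mathbf e$, and every assignment $x$ consistent with $\mathbf e$,
$$\Big|\log\frac{\omega(x)}{Q(x)}-F^*\Big|\le7\Lambda^3\kappa.$$
In particular, $\big|\log\Pr(\mathbf e)-(n-1)\log\lambda-F^*\big|\le7\Lambda^3\kappa$.

The proof has two steps. The first replaces the tree by independent choices of parents.

**Lemma 2.** For every $x$,
$$\Big|\log\frac{\tau(x)}{\tau(w)}-\sum_v\log\frac{d_v(x)}{d_v}\Big|\le\frac{\Lambda^2\kappa}2.$$

*Proof.* Write $K_{uv}=K_{uv}(x_u,x_v)$, and let $c_{uv}=w_{uv}K_{uv}^t$ for $0\le t\le1$. By Kirchhoff's formula and Lemma 1,
$$\frac{d}{dt}\Big[\log\tau(c)-\sum_v\log d_v(c)\Big]=\sum_{\{u,v\}}(\log K_{uv})\big(c_{uv}\rho_{uv}(c)-2p_{uv}p_{vu}\big).$$
This is a difference of two nonnegative sums. Each is at most $(\log\Lambda)\operatorname{tr}(p^2)\le(\log\Lambda)\Lambda^{2t}\kappa$. Integrating over $t$ gives the claim. ∎

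The second step shows that the optimal values nearly obey the sum rule of probability.

**Lemma 3.** For every $v$ and $x_{<v}$,
$$\Big|\log\sum_ae^{F^*(x_{<v},a)}-F^*(x_{<v})\Big|\le\Lambda^3(5\kappa_v+\kappa_v').$$

The proof is in Appendix A.1.

*Proof of Theorem 2.* Summing Lemma 3 over $v$ gives
$$|\log Q(x)-F^*(x)+F^*|\le6\Lambda^3\kappa.$$
For a complete assignment, $F^*(x)=\sum_v\log\big(P_v(x_v)d_v(x)/d_v\big)$. By Lemma 2 this is within $\Lambda^2\kappa/2$ of $\log\omega(x)$, which proves the first claim. The second follows from $Z=\mathbb E_Q[\omega/Q]$. ∎

### 4.2 Importance Sampling with Bounded Weights

**Corollary 1.** For a MoAT of contrast at most $\Lambda$ and any evidence, each of the following can be done in the stated time, up to a factor polynomial in the input size.

1. Approximate $\Pr(\mathbf e)$ within a factor $e^{O(\Lambda^3\kappa)}$, deterministically, in polynomial time.
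2. Sample exactly from $\Pr(\cdot\mid\mathbf e)$, in expected time $e^{O(\Lambda^3\kappa)}$.
3. Approximate $\Pr(\mathbf e)$ within a factor $1\pm\delta$ with probability at least $3/4$, in time $e^{O(\Lambda^3\kappa)}\delta^{-2}$.

*Proof.* Each $F^*(\cdot)$ is the maximum of an explicit concave function on a product of simplices. The ellipsoid method therefore gives a rational number within a factor $e^{1/n}$ of $\exp F^*(\cdot)$ in polynomial time (Grötschel et al., 1988). This proves the first claim.

Using these numbers in the definition of $Q$ gives a distribution $\widetilde Q$ that is within a factor $e^2$ of $Q$ and can be sampled and evaluated exactly. The weight $\omega/\widetilde Q$ is computed by determinants and has mean $Z$. By Theorem 2, it lies in a known interval whose endpoints have ratio $e^{O(\Lambda^3\kappa)}$. Rejection sampling gives the second claim, and Chebyshev's inequality gives the third. ∎

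For fixed $\Lambda>1$, Theorem 1 shows that the exponents in the first and third claims have optimal order. The same holds for the second under randomized Gap-ETH, since polynomially many conditional samples suffice to approximate $\Pr(\mathbf e)$ (Jerrum et al., 1986).

For comparison, the sampler of Selvam et al. (2023) draws $T$ from the prior and uses the weight $\Pr(\mathbf e\mid T)$. This weight can have exponential relative variance even when $\kappa\le2$. Take unit weights, $P_{uv}(a,b)=(1+rab)/4$, and a fully observed $x\in\{\pm1\}^n$ with sum zero. The Laplacian spectrum shows that conductances $\alpha+\beta x_ux_v$ have tree sum $(\alpha-\beta)(\alpha n)^{n-2}$. Applying this to $1+rx_ux_v$ and to its square gives
$$\frac{\mathbb E[\Pr(x\mid T)^2]}{\Pr(x)^2}=(1+r^2)^{n-2}.$$
For fixed $r$, the normalized weights of Corollary 1 on this model are bounded independently of $n$, for all evidence.

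## 5 EFFICIENT INFERENCE BY GIBBS SAMPLING

The parameter $\kappa$ adds up contributions from all variables, so it is of order $n$ on graphs of bounded degree. We now show that, for balanced weights, a local condition suffices. One step of the Gibbs sampler chooses $v\in H$ uniformly and redraws $x_v$ from $\mu(\cdot\mid x_{-v})$. This requires at most $q$ determinants.

**Theorem 3.** There is an absolute constant $C_0$ with the following property. Suppose that a MoAT has contrast at most $\Lambda$ and $\Gamma$-balanced weights, and that every unobserved vertex is $\varepsilon$-diffuse with
$$\varepsilon\le(2\Lambda\Gamma)^{-C_0}.$$
Then, for all observed values, the Gibbs sampler has spectral gap at least $\dfrac1{2\Lambda^2\Gamma^2|H|}$.

### 5.1 Completing the Square

In this subsection and in Appendices A.2–A.4, we assume the hypotheses of Theorem 3. There, $O(\cdot)$ hides factors at most $(2\Lambda\Gamma)^C$ for an absolute constant $C$. Choosing $C_0$ large therefore makes each $O(\sqrt\varepsilon)$ term as small as needed. We repeatedly use
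$$W_{ut}\le\varepsilon,\qquad W_{tu}\le\Gamma W_{ut}\qquad(u\in H,\ t\in V).$$

For distinct $u,v\in H$, let $x^a$, $x^b$ and $x^{ab}$ be obtained from $x$ by setting $x_u=a$, setting $x_v=b$, and doing both. Define the interaction of $u$ and $v$ at $x$, and a bound on its size, by
$$I^x_{uv}(a,b)=\log\frac{\tau(x^{ab})\,\tau(x)}{\tau(x^a)\,\tau(x^b)},\qquad \theta_{uv}(x)=W_{uv}+W_{vu}+\max_{a,b}|I_{uv}^x(a,b)|.$$
A term is *additive* if, for fixed $x$, it is a function of $a$ plus a function of $b$.

**Lemma 4.** For every $x$ there are numbers $\eta_{uv}(x)=\eta_{vu}(x)\ge0$ such that, up to an additive term and an error of absolute value at most $\eta_{uv}(x)$, the interaction $I^x_{uv}(a,b)$ equals
$$\frac{c_{uv}(x^{ab})}{d_u(x^a)}+\frac{c_{uv}(x^{ab})}{d_v(x^b)}-\sum_{t\ne u,v}\frac{c_{tu}(x^a)\,c_{tv}(x^b)}{d_t(x)^2}.\tag{2}$$
Moreover, for every $u\in H$,
$$\sum_{v\in H\setminus\{u\}}\eta_{uv}(x)=O(\sqrt\varepsilon),\qquad\sum_{v\in H\setminus\{u\}}\theta_{uv}(x)^2=O(\varepsilon).$$

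The proof is in Appendix A.3. The three terms of (2) describe $v$ as a parent of $u$, $u$ as a parent of $v$, and the competition between $u$ and $v$ to be the parent of $t$.

We now work in $L^2(\mu)$. Let $E_v$ be conditional expectation given $x_{-v}$, and let $D_v=I-E_v$. Both are orthogonal projections. Fix a function $f$ and define
$$G_v=D_vf,\qquad U_{tu}(x)=\frac{E_u[c_{tu}G_u](x)}{d_t(x)},\qquad U_t=\sum_{u}U_{tu}.$$
Note that $G_v=0$ for observed $v$, and that $U_{tt}=0$.

**Lemma 5.** For distinct $u,v\in H$,
$$\begin{aligned}\langle G_u,G_v\rangle\ge{}&-\langle G_u,U_{uv}\rangle-\langle G_v,U_{vu}\rangle+\sum_t\langle U_{tu},U_{tv}\rangle+\tfrac14\|D_vG_u\|^2\\&-O(1)\,\mathbb E_\mu\big[(\theta_{uv}^2+\eta_{uv})(E_u[G_u^2]+E_v[G_v^2])\big].\end{aligned}$$

The proof is in Appendix A.4.

*Proof of Theorem 3.* Put $\mathcal L=\sum_vD_v$, so that the Gibbs kernel is $I-\mathcal L/|H|$. Define
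$$\mathcal D=\sum_v\|G_v\|^2=\langle f,\mathcal Lf\rangle,\qquad\mathcal A=\sum_t\|G_t-U_t\|^2,\qquad\mathcal S=\sum_{u\ne v}\|D_vG_u\|^2.$$

*Step 1: a sum of squares.* We have $\|\mathcal Lf\|^2=\mathcal D+\sum_{u\ne v}\langle G_u,G_v\rangle$. Sum Lemma 5 over ordered pairs. By Lemma 4, the errors total $O(\sqrt\varepsilon)\mathcal D$. Also
$$\sum_{u\ne v}\sum_t\langle U_{tu},U_{tv}\rangle=\sum_t\|U_t\|^2-\sum_{t,u}\|U_{tu}\|^2.$$
The last sum is $O(\varepsilon)\mathcal D$, because $\|U_{tu}\|\le\Lambda W_{tu}\|G_u\|$. Since $\mathcal A=\mathcal D-2\sum_t\langle G_t,U_t\rangle+\sum_t\|U_t\|^2$, we obtain
$$\|\mathcal Lf\|^2\ge\mathcal A+\tfrac14\mathcal S-O(\sqrt\varepsilon)\,\mathcal D.\tag{3}$$

*Step 2: the squares control $\mathcal D$.* Put $\bar c_{tu}(x)=c_{tu}(x)-w_{tu}\ge0$. Since $E_uG_u=0$, we have $E_u[c_{tu}G_u]=E_u[\bar c_{tu}G_u]$. Self-adjointness of $E_u$ then gives
$$\langle G_t,E_u[c_{tu}G_u]\rangle=\langle G_t-D_uG_t,\ \bar c_{tu}G_u\rangle.$$
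Using the symmetry of $\bar c$, we get
$$\begin{aligned}\sum_t\mathbb E_\mu\big[d_t(x)\,G_t(G_t-U_t)\big]={}&\sum_td_t\|G_t\|^2+\frac12\sum_{t\ne u}\mathbb E_\mu\big[\bar c_{tu}(G_t-G_u)^2\big]\\&+\sum_{t\ne u}\langle D_uG_t,\bar c_{tu}G_u\rangle.\end{aligned}$$
The left side is at most $\Lambda d_{\max}\sqrt{\mathcal D\mathcal A}$. On the right, the first sum is at least $d_{\min}\mathcal D$ and the second is nonnegative. By Cauchy–Schwarz, the third has absolute value at most
$$\Lambda\Big(\sum_{u\in H}\|G_u\|^2\sum_tw_{tu}^2\Big)^{1/2}\mathcal S^{1/2}\le\Lambda d_{\max}\sqrt{\varepsilon\mathcal D\mathcal S}.$$
Hence $\sqrt{\mathcal D}\le\Lambda\Gamma(\sqrt{\mathcal A}+\sqrt{\varepsilon\mathcal S})$, and so
$$\mathcal D\le\Lambda^2\Gamma^2(1+4\varepsilon)\big(\mathcal A+\tfrac14\mathcal S\big).\tag{4}$$

*Step 3: the gap.* For $C_0$ large, (3) and (4) give
$$\|\mathcal Lf\|^2\ge\frac{\langle f,\mathcal Lf\rangle}{2\Lambda^2\Gamma^2}\qquad\text{for every }f.$$
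Taking $f$ to be an eigenfunction shows that every nonzero eigenvalue of $\mathcal L$ is at least $1/(2\Lambda^2\Gamma^2)$. The kernel of $\mathcal L$ consists of the constants, since $\mu$ is positive on a product space. ∎

### 5.2 An Approximation Scheme for Marginals

**Corollary 2.** Under the hypotheses of Theorem 3, one can sample from $\Pr(\cdot\mid\mathbf e)$ within total variation distance $\delta$, and estimate $\Pr(\mathbf e)$ within a factor $1\pm\delta$ with probability at least $3/4$. The time is polynomial in the input size, $\Lambda$, $\Gamma$ and $1/\delta$. For contrast at most $\Lambda$, this applies to all evidence in the families of Section 2.2:

- family (a), when $n\ge2B^2(2\Lambda B)^{C_0}$;
- family (b), when $d\ge2(2\Lambda)^{C_0}$;
- family (c), when $\gamma d\ge2(2\Lambda)^{C_0}$.

*Proof.* Start from an assignment that maximizes each $P_v$ on its restricted alphabet. Since $1\le\tau(x)/\tau(w)\le\Lambda^{n-1}$, it has posterior probability at least $(q\Lambda)^{-n}$. The Gibbs kernel has nonnegative spectrum, so
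$$2\Lambda^2\Gamma^2n\big(n\log(q\Lambda)+\log(1/\delta)\big)$$
steps suffice for sampling.

Observing more variables preserves the hypotheses, so the usual reduction from counting to sampling applies (Jerrum et al., 1986). Fix the unobserved variables one at a time to their empirically most frequent values. With high probability, each chosen value has conditional probability at least $1/(2q)$. Estimate each such probability within a factor $1\pm\delta/(4n)$. Their product estimates $\Pr(x\mid\mathbf e)$ for a complete assignment $x$, and $\Pr(x)$ can be computed exactly. ∎

The dependence of the gap on $\Lambda$ in Theorem 3 is optimal up to a constant. Take unit weights, $P_{uv}(a,b)=(1+rab)/4$ and no evidence, so that $\Lambda=(1+r)/(1-r)$. A fixed path with $k$ edges belongs to the uniform spanning tree with probability $(k+1)n^{-k}$. Hence $f=\sum_vx_v$ satisfies
$$\frac{\operatorname{Var}f}n\longrightarrow\sum_{k\ge0}(k+1)r^k=(1-r)^{-2}\qquad(n\to\infty).$$
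Since $\langle f,\mathcal Lf\rangle\le n$, the gap is at most $(4+o(1))/(\Lambda^2n)$.

## 6 CONCLUSION

At any fixed contrast, the worst-case cost of approximate inference in MoAT is governed by how concentrated the tree weights are. A convex program approximates all log-marginals within $O(\kappa)$, which is the best order achievable in polynomial time unless P = NP. When the weights are balanced and locally diffuse, Gibbs sampling gives arbitrary accuracy in polynomial time for all evidence.

The results require strictly positive pairwise tables, and their constants are not optimized. We have not measured $\Lambda$, $\kappa$ or $\sigma_v$ on trained models. All three are easy to compute, so they could be penalized during training to obtain density estimators that come with a guarantee for inference.

## A Complete Proofs

### A.1 Proof of Lemma 3

Restrict the alphabet of each $u<v$ to $\{x_u\}$, and let $m$ maximize $F$. Every coordinate of $m$ is positive, because entropy has infinite slope at zero and the rest of $F$ is smooth.

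Write $\ell_u(b)=\ell_u(b;m)$. For any feasible $m'$, put
$$\nu_u(b)=m_u(b)\,\frac{\ell_u(b;m')}{\ell_u(b)}.$$
The derivative of $F$ at $m$ in the direction $m'-m$ vanishes. This says that
$$\sum_{u,b}\big(m'_u(b)-m_u(b)\big)\log\frac{P_u(b)\ell_u(b)}{m_u(b)}+\sum_{u,b}\big(\nu_u(b)-m'_u(b)\big)=0.$$
Substituting into the definition of $F(m')$ gives the exact identity
$$F(m)-F(m')=\sum_u\mathrm{KL}(m'_u\|\nu_u),\tag{5}$$
where $\mathrm{KL}(y\|z)=\sum_b\big[y(b)\log\frac{y(b)}{z(b)}-y(b)+z(b)\big]$. Fix a value $a$ of $X_v$.

*Lower bound.* Take $m'_v=\delta_a$ and $m'_u=m_u$ for $u\ne v$. Since $W_{vv}=0$, we have $\nu_v=m_v$, and the term of $v$ in (5) is $-\log m_v(a)$.

For $u\ne v$, put $r_b=\ell_u(b;m')/\ell_u(b)$. The term of $u$ is $\sum_bm_u(b)(r_b-1-\log r_b)$, and
$$r_b-1-\log r_b\le\frac{(r_b-1)^2}{r_b}=\frac{(\ell_u(b;m')-\ell_u(b))^2}{\ell_u(b;m')\,\ell_u(b)}\le\Lambda^2W_{uv}^2.$$
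Therefore
$$F^*(x_{<v},a)\ge F(m)+\log m_v(a)-\Lambda^2\kappa'_v.\tag{6}$$

*Upper bound.* Let $m'$ be any feasible point with $m'_v=\delta_a$. Define
$$S^2=\sum_{s>v}\|m'_s-\nu_s\|_1^2,$$
$$Y=\max_{u\ge v,\ b}\ \frac1{\ell_u(b)}\sum_{s>v}W_{us}\sum_{b'}\big(K_{us}(b,b')-1\big)\,|m'_s(b')-m_s(b')|.$$
Each $m'_s-m_s$ has sum zero, so $K$ may be replaced by $K-1$ in the difference $\ell_u(b;m')-\ell_u(b)$. It follows that
$$|\nu_u(b)-m_u(b)|\le m_u(b)\,(Y+\Lambda W_{uv})\qquad(u\ge v).\tag{7}$$
For $s>v$, the triangle inequality now gives
$$|m'_s(b')-m_s(b')|\le|m'_s(b')-\nu_s(b')|+m_s(b')(Y+\Lambda W_{sv}).$$
Insert this into the definition of $Y$ at a maximizing pair $(u,b)$. The nonnegative terms $W_{us}(K_{us}(b,b')-1)m_s(b')$, summed over all $s$ and $b'$, total $\ell_u(b)-1$. Hence
$$\ell_u(b)\,Y\le(\ell_u(b)-1)\,Y+\Lambda\sum_{s>v}W_{us}\big(\|m'_s-\nu_s\|_1+\Lambda W_{sv}\big).$$
The ordering of the variables gives $\kappa_u\le\kappa_v$. By Cauchy–Schwarz,
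$$Y\le\Lambda\sqrt{\kappa_v}\,\big(S+\Lambda\sqrt{\kappa_v'}\big).\tag{8}$$

Next we bound the terms of (5) from below. By (7) with $u=v$,
$$\mathrm{KL}(\delta_a\|\nu_v)=-\log\nu_v(a)-1+\|\nu_v\|_1\ge-\log m_v(a)-2Y.$$
For $s>v$, the inequality $y\log(y/z)-y+z\ge(\sqrt y-\sqrt z)^2$ and Cauchy–Schwarz give
$$\mathrm{KL}(m'_s\|\nu_s)\ge\frac{\|m'_s-\nu_s\|_1^2}{2(1+\|\nu_s\|_1)}\ge\frac{\|m'_s-\nu_s\|_1^2}{4\Lambda}.$$
Combining these with (5) and (8), and then maximizing over $S$, we get
$$\begin{aligned}F(m')-F(m)-\log m_v(a)&\le2\Lambda\sqrt{\kappa_v}\,S-\frac{S^2}{4\Lambda}+2\Lambda^2\sqrt{\kappa_v\kappa'_v}\\&\le4\Lambda^3\kappa_v+\Lambda^2(\kappa_v+\kappa_v').\end{aligned}$$

Together with (6), this shows that $F^*(x_{<v},a)$ is within $\Lambda^3(5\kappa_v+\kappa'_v)$ of $F^*(x_{<v})+\log m_v(a)$. Exponentiate and sum over $a$. ∎

### A.2 Diffuseness Survives Reweighting

Diffuseness is assumed for $w$, but it is needed for every $c(x)$. For a function $g$ on $V$, write
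$$\mathcal E_c(g)=\sum_{\{s,t\}}c_{st}(g(s)-g(t))^2,\qquad p_ug=\sum_tp_{ut}g(t),$$
and define $W_ug$ in the same way. By duality,
$$\rho_{ut}(c)=\sup\{(p_ug-p_tg)^2:\mathcal E_c(g)\le1\}.$$
Define the symmetric array
$$\zeta_{ut}=w_{ut}\rho_{ut}(w)+\varepsilon(W_{ut}+W_{tu}).$$
For $u\in H$ it satisfies $\sum_t\zeta_{ut}=O(\varepsilon)$.

**Lemma 6.** Let $w\le c\le\Lambda w$ and $u\in H$. Then:

1. $\sum_tc_{ut}(g(t)-p_ug)^2\le O(\varepsilon)\,\mathcal E_c(g)$ for every $g$;
2. $c_{ut}\rho_{ut}(c)=O(\zeta_{ut})$ for every $t$.

*Proof.* By Jensen's inequality, $\sum_td_t(g(t)-W_tg)^2\le2\mathcal E_w(g)$. Also $w_{ut}\le\Gamma\varepsilon d_t$. Therefore
$$\begin{aligned}\sum_tw_{ut}(g(t)-W_ug)^2&\le2\sum_tw_{ut}(g(t)-W_tg)^2+2\sum_tw_{ut}(W_tg-W_ug)^2\\&\le(4\Gamma\varepsilon+2\sigma_u)\,\mathcal E_w(g).\end{aligned}\tag{9}$$
The first claim follows, because the mean minimizes squared error, $c\le\Lambda w$, and $\mathcal E_w\le\mathcal E_c$.

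For the second claim, suppose $\mathcal E_c(g)\le1$ and put $h=|g-W_ug|$. Then $\mathcal E_w(h)\le1$, so $W_th\le W_uh+\sqrt{\rho_{ut}(w)}$. By (9), $(W_uh)^2=O(\varepsilon/d_u)$. Since $h\ge0$ and $p\le\Lambda W$ entrywise,
$$|p_ug-p_tg|\le p_uh+p_th\le\Lambda\big(2W_uh+\sqrt{\rho_{ut}(w)}\big).$$
Square this, take the supremum over $g$, and multiply by $c_{ut}\le\Lambda w_{ut}$. ∎

### A.3 Proof of Lemma 4

Fix $x$. Let $\hat\tau(z)$ be the tree sum for the conductances $c(z)$, with the conductance of the edge $uv$ reset to $c_{uv}(x)$. We treat $\log(\tau/\hat\tau)$ and $\log\hat\tau$ separately.

*Step 1: the edge $uv$.* Put $\delta(z)=c_{uv}(z)-c_{uv}(x)=O(w_{uv})$. The matrix determinant lemma gives
$$\hat\tau(z)=\tau(z)\big(1-\delta(z)R_{uv}(c(z))\big).$$
By Lemmas 1 and 6, $\delta(z)R_{uv}(c(z))=O(W_{uv}+\zeta_{uv})=O(\varepsilon)$. The same lemmas give
$$\log\frac{\tau(z)}{\hat\tau(z)}=\delta(z)\Big(\frac1{d_u(z)}+\frac1{d_v(z)}\Big)+O(\zeta_{uv}).$$
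At $z=x^{ab}$, replacing the two denominators by $d_u(x^a)$ and $d_v(x^b)$ costs $O(W_{uv}^2+W_{vu}^2)=O(\zeta_{uv})$. The part of $\delta(x^{ab})$ that comes from $c_{uv}(x)$ then contributes an additive term. The contributions of $z=x,x^a,x^b$ are also additive.

Thus $\log(\tau/\hat\tau)$ contributes the first two terms of (2), up to an additive term and an error $O(\zeta_{uv})$. Its total contribution to $I_{uv}^x$ has size $O(W_{uv}+\zeta_{uv})$.

*Step 2: a determinant for the other edges.* From now on, $c=c(x)$ and $p$ is its random-walk matrix. Put $y_{st}=\sqrt{c_{st}}(\mathbf 1_s-\mathbf 1_t)$. The inner products of these vectors are the transfer currents of Burton and Pemantle (1993). Since $\sum_{s,t}y_{st}y_{st}^\top=2L$, every $y$ with sum zero satisfies
$$\sum_{s,t}\langle y,y_{st}\rangle_c^2=2\|y\|_c^2.\tag{10}$$

All matrices below are indexed by $V\setminus\{u,v\}$. For $i,j\in\{u,v\}$, let $Y_{ij}(t,s)=\langle y_{it},y_{js}\rangle_c$. Let $\alpha$ and $\beta$ be the diagonal matrices with entries
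$$\alpha_t=\frac{K_{ut}(a,x_t)}{K_{ut}(x_u,x_t)}-1,\qquad\beta_t=\frac{K_{vt}(b,x_t)}{K_{vt}(x_v,x_t)}-1.$$
These entries lie in $[\Lambda^{-1}-1,\Lambda-1]$. By the matrix tree theorem and the determinant lemma,
$$\frac{\hat\tau(x^{ab})}{\hat\tau(x)}=\det\begin{pmatrix}I+\alpha Y_{uu}&\alpha Y_{uv}\\ \beta Y_{vu}&I+\beta Y_{vv}\end{pmatrix}.$$
The diagonal blocks have determinants $\hat\tau(x^a)/\hat\tau(x)$ and $\hat\tau(x^b)/\hat\tau(x)$. Taking a Schur complement gives
$$\frac{\hat\tau(x^{ab})\hat\tau(x)}{\hat\tau(x^a)\hat\tau(x^b)}=\det\big(I-M_vY_{uv}^\top M_uY_{uv}\big),\tag{11}$$
where $M_u=(I+\alpha Y_{uu})^{-1}\alpha$ and $M_v=(I+\beta Y_{vv})^{-1}\beta$.

*Step 3: the diagonal blocks.* By (1), the decomposition $\mathbf 1_u-\mathbf 1_t=(\mathbf 1_u-p_u)+(p_u-\mathbf 1_t)$ is orthogonal. Hence
$$Y_{uu}=\xi\xi^\top+N_u,\qquad \xi_t=\sqrt{p_{ut}},$$
where $N_u$ is the Gram matrix of the vectors $\sqrt{c_{ut}}(p_u-\mathbf 1_t)$. Its operator norm is
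$$\sup_{\mathcal E_c(g)\le1}\ \sum_{t\ne u,v}c_{ut}(g(t)-p_ug)^2=O(\varepsilon),$$
by Lemma 6. Since $\|\xi\|_2\le1$, we have $1+\xi^\top\alpha\xi\ge1/\Lambda$. The Sherman–Morrison formula and a Neumann series give, in operator norm,
$$M_u=\alpha-\frac{\alpha\xi\xi^\top\alpha}{1+\xi^\top\alpha\xi}+O(\varepsilon).\tag{12}$$
The analogous formula holds for $M_v$. In particular, both matrices have norm $O(1)$.

*Step 4: the off-diagonal block.* Write
$$y_{ut}=\sqrt{c_{ut}}\,\big[(\mathbf 1_u-p_u)-(\mathbf 1_t-p_t)\big]+\tilde y_{ut},\qquad\tilde y_{ut}=\sqrt{c_{ut}}\,(p_u-p_t).$$
By (1), $Y_{uv}=A_{uv}+B_{uv}$, where
$$A_{uv}=\operatorname{diag}\big(\sqrt{p_{tu}p_{tv}}\big),\qquad B_{uv}(t,s)=\langle\tilde y_{ut},y_{vs}\rangle_c.$$
Neither matrix depends on $a$ or $b$. Exchanging $u$ and $v$ transposes $Y_{uv}$ and fixes $A_{uv}$, so both Frobenius norms are symmetric in $u$ and $v$.

We have $p_{tv}=O(\varepsilon)$ and $\sum_tp_{tu}=O(1)$. Together with (10) and Lemma 6, this gives
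$$\|A_{uv}\|_F^2=O(\varepsilon),\qquad\sum_v\|A_{uv}\|_F^2=O(1),\qquad\sum_v\|B_{uv}\|_F^2\le2\sum_tc_{ut}\rho_{ut}(c)=O(\varepsilon).\tag{13}$$

*Step 5: expansion.* Drop the subscripts on $A$ and $B$. The matrix subtracted from $I$ in (11) has trace norm $O(\|A\|_F^2+\|B\|_F^2)=O(\varepsilon)$. So the logarithm of (11) has size $O(\|A\|_F^2+\|B\|_F^2)$, and it equals
$$-\operatorname{tr}(M_vAM_uA)+O\big(\varepsilon\|A\|_F^2+\|A\|_F\|B\|_F+\|B\|_F^2\big).$$
Since $\xi_t^2=O(\varepsilon)$, we have $\|A\alpha\xi\|_2^2=O(\varepsilon\|A\|_F^2)$. By (12), replacing $M_u$ by $\alpha$ in the trace therefore costs $O(\varepsilon\|A\|_F^2)$. Replacing $M_v$ by $\beta$ has the same cost. The remaining trace is
$$\sum_t\alpha_t\beta_tp_{tu}p_{tv}=\sum_{t\ne u,v}\frac{\big(c_{tu}(x^a)-c_{tu}(x)\big)\big(c_{tv}(x^b)-c_{tv}(x)\big)}{d_t(x)^2}.$$
This is the sum in (2), up to an additive term.

We have shown that one can take
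$$\eta_{uv}=O(1)\big(\zeta_{uv}+\varepsilon\|A\|_F^2+\|A\|_F\|B\|_F+\|B\|_F^2\big),$$
and that
$$\theta_{uv}=O\big(W_{uv}+\zeta_{uv}+\|A\|_F^2+\|B\|_F^2\big).$$
By (13) and Cauchy–Schwarz, $\sum_v\eta_{uv}=O(\sqrt\varepsilon)$. Also $\theta_{uv}=O(\varepsilon)$ and $\sum_v\theta_{uv}=O(1)$, so $\sum_v\theta_{uv}^2=O(\varepsilon)$. ∎

### A.4 Proof of Lemma 5

Condition on all variables other than $u$ and $v$. It suffices to prove the inequality under this conditional law and then average. In this proof, $\mu$, $\mathbb E$, and unsubscripted inner products and norms refer to the conditional law.

Let $\theta$ be the largest value of $\theta_{uv}(x)$ as $x_u$ and $x_v$ vary. An interaction based at one point is a signed sum of four interactions based at any other point. Hence $\theta\le4\theta_{uv}(x)$ for every $x$, and $\theta$ is small by Lemma 4.

Let $\mu_0$ be the product of the two marginals of $\mu$, with expectation $\mathbb E_0$ and norm $\|\cdot\|_0$. Write $\mu=(1+J)\mu_0$. Since
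$$\mu_0(a,b)=\sum_{a',b'}\mu(a,b')\mu(a',b)\in[e^{-\theta},e^{\theta}]\cdot\mu(a,b),$$
we have $|J|=O(\theta)$. Both conditional means of $J$ under $\mu_0$ vanish.

*Step 1: the inner product.* Decompose $f$ orthogonally under $\mu_0$ as
$$f=f_0+g(x_u)+h(x_v)+k(x_u,x_v),$$
where $f_0$ is constant, $g$ and $h$ have mean zero, and both conditional means of $k$ vanish. Put $N^2=\|g\|_0^2+\|h\|_0^2+\|k\|_0^2$. Then
$$G_u=g+k-j_v,\qquad j_v=\mathbb E_0[J(g+k)\mid x_v],$$
$$G_v=h+k-j_u,\qquad j_u=\mathbb E_0[J(h+k)\mid x_u].$$
Both $\|j_u\|_0$ and $\|j_v\|_0$ are $O(\theta N)$. As $\theta$ is small, it follows that
$$N^2=O(\|G_u\|^2+\|G_v\|^2),\qquad\|D_vG_u\|^2\le\|G_u-g\|^2\le2\|k\|_0^2+O(\theta^2N^2).\tag{14}$$

Write $\simeq$ for equality up to $O(\theta N\|k\|_0+\theta^2N^2)$. Under $\mu$, the function $G_u$ is orthogonal to every function of $x_v$. Thus
$$\langle G_u,G_v\rangle=\mathbb E[G_u(k-j_u)]\simeq\mathbb E_0[G_u(k-j_u)]\simeq\|k\|_0^2-\mathbb E_0[Jgh].\tag{15}$$

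*Step 2: a replacement rule.* Draw $x\sim\mu$. Given $x$, draw $a\sim\mu(\cdot\mid x_v)$ and $b\sim\mu(\cdot\mid x_u)$ independently. The law of $(x_u,x_v,a,b)$ has density $1+O(\theta)$ with respect to $\mu_0\otimes\mu_0$. We also write $\mathbb E_0$ for expectation under this product law.

Both $\|G_u-g\|_0$ and $\|G_v-h\|_0$ are at most $\|k\|_0+O(\theta N)$. By Cauchy–Schwarz, every function $\chi(x_u,x_v,a,b)$ bounded by $O(\theta)$ therefore satisfies
$$\begin{aligned}\mathbb E[\chi\,G_u(x^a)G_v(x^b)]&\simeq\mathbb E_0[\chi\,g(a)h(b)],\\ \mathbb E[\chi\,G_u(x)G_v(x^b)]&\simeq\mathbb E_0[\chi\,g(x_u)h(b)].\end{aligned}\tag{16}$$

*Step 3: evaluating one quantity in two ways.* Put
$$\Xi=\mathbb E\big[I^x_{uv}(a,b)\,G_u(x^a)\,G_v(x^b)\big].$$
Given $x$, the last two factors are independent and have mean zero. So additive terms in $I^x_{uv}$ contribute nothing to $\Xi$.

Up to an additive term, $I^x_{uv}(a,b)=\log(1+J(a,b))=J(a,b)+O(\theta^2)$. By (16), $\Xi\simeq\mathbb E_0[Jgh]$. With (15), this gives
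$$\langle G_u,G_v\rangle\simeq\|k\|_0^2-\Xi.\tag{17}$$

We can also evaluate $\Xi$ by Lemma 4. For the first term of (2), apply (16) twice and exchange the names of $a$ and $x_u$ under the product law:
$$\mathbb E\Big[\frac{c_{uv}(x^{ab})}{d_u(x^a)}G_u(x^a)G_v(x^b)\Big]\simeq\mathbb E\Big[\frac{c_{uv}(x^b)}{d_u(x)}G_u(x)G_v(x^b)\Big]=\langle G_u,U_{uv}\rangle.$$
Both kernels are $O(W_{uv})=O(\theta)$, so (16) applies. In the same way, the second term of (2) contributes $\simeq\langle G_v,U_{vu}\rangle$.

By conditional independence, the third term contributes exactly $-\sum_t\langle U_{tu},U_{tv}\rangle$. The error in Lemma 4 contributes at most $\mathbb E\big[\eta_{uv}(E_u[G_u^2]+E_v[G_v^2])\big]$ in absolute value.

Substitute these contributions into (17). By the arithmetic–geometric mean inequality and (14),
$$\|k\|_0^2-O(\theta N\|k\|_0+\theta^2N^2)\ge\tfrac12\|k\|_0^2-O(\theta^2N^2)\ge\tfrac14\|D_vG_u\|^2-O(\theta^2N^2).$$
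Finally, (14) and the bound $\theta\le4\theta_{uv}(x)$ give
$$\theta^2N^2=O(1)\,\mathbb E\big[\theta_{uv}^2\,(E_u[G_u^2]+E_v[G_v^2])\big].$$
This proves the lemma. ∎
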